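\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Existence of Optimal Derivative Designs beyond\\ Mean-Variance Agents and Coherent Risk Measures}
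\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal sells derivatives to privately informed agents in order to minimize the risk of her aggregate position. Horst and Moreno-Bromberg proved that an optimal catalogue exists when the agents are mean-variance maximizers with a one-dimensional type and the risk measure is coherent and law invariant. We prove existence for any atomless distribution on a Polish type space and for risk measures that are either convex or law invariant, subject to a Fatou property and a linear lower bound. Value at Risk is included. The state must contain a continuous source of risk on which preferences do not depend directly, and preferences must satisfy continuity, coercivity and pooling conditions. These hold for expected and dual utility with bounded payoffs, and for mean-variance agents with unbounded payoffs and infinite-dimensional hidden endowments. They also hold for all preferences that are continuous in law on bounded payoffs, provided indifferent agents may be split among contracts. In the original model we solve the screening problem for every income and every type distribution. Five examples show how existence fails when hypotheses are removed.
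\end{abstract}

\section{Introduction}

A firm whose income depends on a factor that is not traded, such as rainfall or a catastrophe index, can reduce its exposure by writing claims on that factor and placing them with investors. When the investors' preferences are known, this is the risk transfer problem of Barrieu and El Karoui \cite{BEK}. When they are not, the firm has to post a catalogue of claims and prices and let each investor choose. It then faces a screening problem with an unusual objective. Claims sold to different investors may offset or reinforce each other, so no claim has a cost of its own.

Screening by a monopolist goes back to Mussa and Rosen \cite{MR} and, for multidimensional types, to Rochet and Chon\'e \cite{RC}. Carlier, Ekeland and Touzi \cite{CET} applied it to derivatives sold for profit to mean-variance agents. Horst and Moreno-Bromberg \cite{HM} replaced profit by a risk measure of the aggregate position. Their main theorem gives an optimal catalogue when the agents have mean-variance preferences, risk aversion is the only private information, and the risk measure is coherent, law invariant and has the Fatou property. They remark that the endowments of \cite{CET} can be accommodated, and they name more general utilities as an open direction. Their sequel \cite{HM2} treats competing firms and keeps the mean-variance agents.

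General existence theorems for adverse selection have since been proved by Carlier and Zhang \cite{CZ} and by Backhoff-Veraguas, Beissner and Horst \cite{BBH}. For randomized mechanisms see Balder \cite{Ba} and Kadan, Reny and Swinkels \cite{KRS}. In these papers the principal's objective is an integral over types, or the worst of several such integrals. The results of \cite{CZ,BBH} also need the relevant contracts to lie in a compact set on which the agents' utilities are continuous. Neither feature is available here: bounded sets of claims are not norm compact, and a utility that is nonlinear in the payoff is in general not weakly continuous. Gershkov, Moldovanu, Strack and Zhang \cite{GMSZ} screen agents with dual utility, but their insurer maximizes expected profit.

We prove an existence theorem that does not rely on the mean-variance structure. Types lie in a Polish space and have an atomless distribution. An agent's utility depends on the joint law of his payoff and a background factor, and it need not be concave or quasilinear. Given the factor, the state must retain a continuous source of risk, which may be the principal's income itself. The risk measure may be convex without being law invariant, or law invariant without being convex; it needs a Fatou property and a linear lower bound. Under continuity, coercivity and pooling conditions on preferences, Theorem~\ref{main} gives an optimal catalogue. The incentive and participation constraints hold for almost all types, and for all types when admissible payoffs are bounded in $L^2$. Theorem~\ref{mv} returns to the model of \cite{HM} and needs no atomlessness of the income or the types. It contains the main theorem of \cite{HM}, extends it to the risk measures just described, and identifies the optimal catalogue.

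The proof separates the laws of the claims, which are all that the agents care about, from their dependence, which matters only to the principal. Laws are easy to pass to the limit. The difficulty is to realize the limiting laws by actual claims that have the right sum in almost every state. We show that this can be done exactly when the desired sum is dominated in conditional convex order by the comonotone sum. For indicator functions this is a theorem of Lorentz \cite{Lo49}. Mao and Wang \cite{MW} proved an asymptotic version for averages of many random variables. Our argument uses the extreme point method of Lindenstrauss \cite{Li}, in the manner of Ryff \cite{Ry67} and of Gutmann, Kemperman, Reeds and Shepp \cite{GKRS}; see \cite{CHLS} for a related purification of mechanisms. It takes the place of the redistribution step in \cite{HM}, which restores only variances.

Section~\ref{setup} describes the model and states the results. Section~\ref{proof} proves the main theorem. Section~\ref{examples} checks its hypotheses for four classes of preferences, solves the mean-variance model, and gives the counterexamples. Standard facts on risk measures and rearrangements are collected in the appendix.

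\section{The Microeconomic Setup}\label{setup}

The state space is $\Omega=\cS\times(0,1)$ with $\Prob=\eta\otimes\Leb$, where $\eta$ is a probability measure on a Polish space $\cS$. We write $\omega=(s,t)$ and call $S(\omega)=s$ the \emph{factor}. A \emph{claim} is an element of $L^2(\Prob)$, and the principal's income is a claim $W$.

\begin{rem}\label{states}
If $W$ has a continuous distribution function, we may let $\cS$ be a point and let $t$ be that function evaluated at $W$. Claims are then exactly the derivatives written on $W$, as in \cite{HM}. Likewise, if $W$ has a continuous conditional distribution given $S$, we obtain the derivatives written on $(S,W)$. No randomization is involved in either case. Alternatively, $s$ may describe the whole economy and $t$ a public lottery.
\end{rem}

The principal uses a monetary risk measure $\varrho:L^2(\Prob)\to\re\cup\{\infty\}$. That is, $\varrho$ is decreasing and $\varrho(Z+c)=\varrho(Z)-c$ for $c\in\re$. We assume:
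\begin{itemize}
\item[(R1)] $\varrho(Z)\le\liminf\varrho(Z_n)$ whenever $(Z_n)$ is bounded in $L^2$ and $Z_n\to Z$ a.s.
\item[(R2)] $\varrho(Z)\ge-C(1+\|Z\|_2)$ for some constant $C$.
\item[(R3)] $\varrho$ is convex or law invariant.
\end{itemize}
These conditions hold for every convex, $L^2$-lower semicontinuous risk measure, hence for all those in \cite{HM}. They also hold for Value at Risk (Lemma~\ref{risk}).

The agents' types lie in a Polish space $\Theta$ and have distribution $\mu$. The \emph{law} of a claim $N$ means the joint law $\nu$ of $(S,N)$, and $m(\nu)$ and $\Var(\nu)$ denote the mean and variance of $N$. We fix a set $\K$ of laws of claims that contains the law of $0$. A claim is \emph{admissible} if its law lies in $\K$. We call $\K$ \emph{bounded} if its second moments are bounded. An agent of type $\theta$ who receives an admissible net payoff $N$ with law $\nu$ has utility $U(\theta,N)=U(\theta,\nu)\in\re$, a Borel function of $\theta$.

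A \emph{catalogue} consists of Borel functions $X\in L^2(\mu\otimes\Prob)$ and $\pi\in L^1(\mu)$ such that every $N(\theta)=X(\theta)-\pi(\theta)$ is admissible. Moving constants from $X$ to $\pi$, we always assume $\E[X(\theta)]=0$. The catalogue is \emph{feasible} if there is a Borel set $\Theta_0$ of full measure such that
\begin{equation}\label{IC}
U(\theta,N(\theta))\ge U(\theta,N(\theta'))\quad\text{and}\quad U(\theta,N(\theta))\ge U(\theta,0)\qquad(\theta,\theta'\in\Theta_0).
\end{equation}
These are the incentive compatibility and individual rationality constraints. The catalogue is \emph{everywhere feasible} if we can take $\Theta_0=\Theta$. The principal's problem is to minimize
\begin{equation}\label{problem}
\varrho\Big(W+\int_\Theta(\pi(\theta)-X(\theta))\,d\mu\Big)=\varrho(W-Y)-\int_\Theta\pi\,d\mu,\qquad Y:=\int_\Theta X(\theta)\,d\mu,
\end{equation}
over feasible catalogues. We call $Y$ the \emph{aggregate}. An everywhere feasible solution is of course also optimal among everywhere feasible catalogues.

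Laws carry the topology of weak convergence. Variance can be lost in a weak limit, so we record it separately. Let $\Lambda$ be the closure of $\{(\nu,\Var(\nu)):\nu\in\K\}$, and write its points as $\lambda=(\nu,w)$. We assume:
\begin{itemize}
\item[(A1)] (Continuity.) For each $\theta$ there is a continuous function $u(\theta,\cdot):\Lambda\to\re$ with $U(\theta,\nu)=u(\theta,(\nu,\Var(\nu)))$ for $\nu\in\K$.
\item[(A2)] (Coercivity.) There are $c>0$ and $b\in L^1(\mu)$ such that every admissible $N$ with $U(\theta,N)\ge U(\theta,0)$ satisfies $\E[N]\ge c\Var[N]-b(\theta)$.
\end{itemize}
Condition (A2) is automatic if $\K$ is bounded.

The last condition concerns ties. Let $q_\nu(s,\cdot)$, also written $q_N(s,\cdot)$, be the conditional quantile function of $N$ given $S=s$. Then $q_\nu$ is itself a claim with law $\nu$. We write $Y\preceq Z$ if, for $\eta$-a.e.\ $s$, the conditional law of $Y$ given $S=s$ is dominated in convex order by that of $Z$.

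\begin{definition}
Consider probability measures $\gamma$ on $\Lambda$ with $\int(|m(\nu)|+w)\,d\gamma<\infty$. A \emph{pooling rule} on a class of such measures is a Borel map $\gamma\mapsto R(\gamma)\in\K$ such that, for some constant $C$,
\begin{itemize}
\item[(P1)] $\int q_\nu\,d\gamma\preceq q_{R(\gamma)}$ and $\Var(R(\gamma))\le C+\int w\,d\gamma$;
\item[(P2)] for every $\theta$, the number $U(\theta,R(\gamma))$ lies between the essential infimum and the essential supremum of $u(\theta,\cdot)$ under $\gamma$.
\end{itemize}
Types are \emph{divisible} if $\Theta=\Theta'\times(0,1)$, $\mu=\mu'\otimes\Leb$, and $U$ does not depend on the second coordinate.
\end{definition}

Thus a pooling rule replaces several contracts by one that absorbs at least their average risk, and that no agent ranks above all of them or below all of them. Divisibility places no restriction on the distribution $\mu'$ of preferences. It only allows identical agents who are indifferent between contracts to choose differently.
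\begin{itemize}
\item[(A3)] (Pooling.) Either (a) there is a pooling rule on all the measures $\gamma$ above, or (b) types are divisible and there is a pooling rule on the Dirac measures.
\end{itemize}

\begin{thm}\label{main}
Suppose that $\mu$ is atomless and that \textup{(R1)--(R3)} and \textup{(A1)--(A3)} hold. Then the principal's problem has a solution. If $\K$ is bounded, it has an everywhere feasible solution.
\end{thm}

In the next statement all data are Borel in $\theta$.

\begin{cor}\label{classes}
Let $\mu$ be atomless and let $\varrho$ satisfy \textup{(R1)--(R3)}. The principal's problem has a solution in each of the following cases. In the first three it has an everywhere feasible one.
\begin{enumerate}
\item \textup{(Continuous preferences.)} Types are divisible, $\K$ is closed and bounded, and each $U(\theta,\cdot)$ is continuous on $\K$.
\item \textup{(State-dependent expected utility.)} The admissible claims are those with values in a compact interval $I\ni0$, and $U(\theta,N)=\E[f(\theta,S,N)]$. Here $f$ is Borel, continuous in its last argument, and $\E[\sup_{x\in I}|f(\theta,S,x)|]<\infty$ for each $\theta$.
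\item \textup{(Dual utility.)} $\cS$ is a point. The admissible claims are those with values in a closed interval $I\ni0$ and $\|N\|_2\le L$, and $U(\theta,N)=\int_0^1q_N\varphi_\theta\,dt$ with $\varphi_\theta\in L^2(0,1)$.
\item \textup{(Mean-variance utility with hidden endowments.)} All claims are admissible, and
\[
U(\theta,N)=\E[N+e_\theta(S)]-a_\theta\Var[N+e_\theta(S)],
\]
where $e_\theta\in L^2(\eta)$, $\inf_\theta a_\theta>0$ and $\int a_\theta\Var[e_\theta(S)]\,d\mu<\infty$.
\end{enumerate}
\end{cor}

Case (i) covers rank-dependent and prospect theory preferences on uniformly bounded payoffs, with continuous value and weighting functions. Case (ii) allows the utility function, the beliefs about $S$ and the endowment to be hidden simultaneously.

In the model of \cite{HM} we need no assumption on the law of $W$ or on $\mu$.

\begin{thm}\label{mv}
Let $W$ be square integrable on any non-atomic probability space, and let the admissible claims be the square integrable functions of $W$. Let $\mu$ be any probability measure on $\Theta=[a,1]$, $a>0$, and let $U(\theta,N)=\E[N]-\theta\Var[N]$. Define $\kappa>0$ and $\alpha:\Theta\to[0,\infty)$ from $\mu$ by \eqref{kappa} below. If $\varrho$ satisfies \textup{(R1)--(R3)}, then
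\begin{equation}\label{reduced}
\inf\big\{\varrho(W-Y)+\kappa\|Y\|_2^2\ :\ Y\in L^2(\sigma(W)),\ \E[Y]=0\big\}
\end{equation}
is attained and equals the principal's minimal risk. For each minimizer $Y$, the catalogue
\begin{equation}\label{catalogue}
X(\theta)=\alpha(\theta)Y,\qquad \pi(\theta)=-\Big(\theta\alpha(\theta)^2+\int_\theta^1\alpha(x)^2dx\Big)\|Y\|_2^2
\end{equation}
is everywhere feasible and optimal. If $\varrho$ is convex and the minimal risk is finite, the optimal catalogue is unique up to null sets.
\end{thm}

\section{Proof of the Main Theorem}\label{proof}

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Prob)$ and use the facts (F1)--(F6) listed in the appendix. The space $\Lambda$ is Polish. By (A1), $u$ is Borel in $\theta$ and continuous in $\lambda$, hence jointly Borel.

\begin{lemma}\label{Lambda}
On $\Lambda$ we have $\Var(\nu)\le w$, the function $m(\nu)$ is continuous, and the sets $\{|m(\nu)|+w\le L\}$ are compact.
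\end{lemma}
\begin{proof}
Let $(\nu_n,w_n)\to(\nu,w)$ with $\Var(\nu_n)\le w_n$. By Chebyshev's inequality, $\nu_n$ gives mass at least $3/4$ to $\{|x-m(\nu_n)|\le2\sqrt{w_n}\}$. Tightness then shows that the means, and hence the second moments, are bounded. Therefore $m(\nu_n)\to m(\nu)$ and $\Var(\nu)\le w$. The last claim follows from Prokhorov's theorem, since all the laws have first marginal $\eta$.
\end{proof}

\subsection{Distributing risk when the laws are given}

We first fix the law of the claim sold to each type and determine which aggregates the principal can produce.

\begin{prop}\label{aggregate}
Let $\mu$ be atomless. Let $q\in L^2(\mu\otimes\Prob)$ be a Borel function such that each $q(\theta)$ is a claim that is nondecreasing in $t$. For a claim $Y$ the following are equivalent.
\begin{enumerate}
\item There is a Borel function $X$ such that $X(\theta)$ has the law of $q(\theta)$ for every $\theta$, and $\int X(\theta)\,d\mu=Y$ a.s.
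\item $Y\preceq\int q(\theta)\,d\mu$.
\end{enumerate}
\end{prop}
\begin{proof}
Put $\bar q=\int q(\theta)\,d\mu$. Assume (i), and let $G$ be a claim that is nondecreasing in $t$. By (F2) and (F3),
\[
\langle G,q_Y\rangle=\E[G(S,V_Y)Y]=\int\E[G(S,V_Y)X(\theta)]\,d\mu\le\langle G,\bar q\rangle .
\]
So (ii) holds by (F1). We prove the converse in three steps.

\emph{Step 1: the relaxed constraint.} For $X\in L^2(\mu\otimes\Prob)$, $z=(\theta,s)$ and $k\in\re$, put
\[
\Delta_z(k)=\int_0^1\big[(q(z,t)-k)^+-(X(z,t)-k)^+\big]\,dt .
\]
Let $D$ be the set of $X$ such that, for a.e.\ $z$, the functions $X(z,\cdot)$ and $q(z,\cdot)$ have the same mean and $\Delta_z\ge0$. Equivalently, $X(\theta)\preceq q(\theta)$ for a.e.\ $\theta$. The set $D$ is convex and closed, and its elements have norm at most that of $q$. Hence $D$ is weakly compact, and its image under $TX=\int X(\theta)\,d\mu$ is closed and convex.

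Given a claim $g$, the function $X(\theta)=q(\theta,S,V_g)$ belongs to $D$. By (ii), (F1) and (F3),
\[
\langle g,TX\rangle=\langle q_g,\bar q\rangle\ge\langle q_g,q_Y\rangle\ge\langle g,Y\rangle .
\]
The Hahn--Banach theorem gives $Y\in T(D)$. By the Krein--Milman theorem, $D\cap T^{-1}(Y)$ has an extreme point $X$, which we take to be Borel. It suffices to show that $\Delta_z\equiv0$ for a.e.\ $z$. Indeed, $X(\theta)$ then has the law of $q(\theta)$ for a.e.\ $\theta$, and we put $X(\theta)=q(\theta)$ on the exceptional set.

\emph{Step 2: a set on which the constraint is slack.} Suppose that $\Delta_z\not\equiv0$ for a set of $z$ of positive measure. For a.e.\ $z$, the function $\Delta_z$ is $1$-Lipschitz and tends to $0$ at $\pm\infty$. Let $J$ be a component of $\{\Delta_z>0\}$. If the law of $X(z,\cdot)$ gave no mass to $J$, then $k\mapsto\int(X(z,t)-k)^+dt$ would be affine on $J$. So $\Delta_z$ would be convex on $J$ with limit $0$ at both ends, contradicting its positivity. It follows that $\{(z,t):\Delta_z(X(z,t))>0\}$ has positive measure. Hence there are rationals $k$ and $\varepsilon>0$ for which
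\[
A=\{(z,t):|X(z,t)-k|\le\varepsilon,\ \Delta_z(k)\ge3\varepsilon\}
\]
has positive measure.

\emph{Step 3: a perturbation.} As $\mu$ is atomless, we may identify $(\Theta,\mu)$ with $((0,1),\Leb)$ up to null sets. Translations are continuous in $L^1$. So for small $\delta_1,\delta_2>0$, the set of $(\theta,s,t)$ such that all four points $(\theta+i\delta_1,s,t+j\delta_2)$, $i,j\in\{0,1\}$, lie in $A$ has positive measure. Choose a subset $A_0$ of it that has positive measure and lies in a box $[x_1,x_1+\delta_1)\times\cS\times[x_2,x_2+\delta_2)$. Define
\[
\zeta(\theta,s,t)=\varepsilon\sum_{i,j\in\{0,1\}}(-1)^{i+j}\,\one_{A_0}(\theta-i\delta_1,s,t-j\delta_2).
\]
The four translates of $A_0$ are disjoint. Thus $\zeta\ne0$, $|\zeta|\le\varepsilon$, and $\zeta$ vanishes off $A$. Moreover $\int\zeta\,d\theta=0$ and $\int\zeta\,dt=0$. In particular $T(X\pm\zeta)=Y$.

We claim that $X\pm\zeta\in D$. Only those $z$ with $\Delta_z(k)\ge3\varepsilon$ are affected. On $A$, both $X$ and $X\pm\zeta$ lie in $[k-2\varepsilon,k+2\varepsilon]$. If $|k'-k|\ge2\varepsilon$, then $x\mapsto(x-k')^+$ is affine on this interval, so $\Delta_z(k')$ does not change. If $|k'-k|<2\varepsilon$, then $\Delta_z(k')\ge\varepsilon$, and it changes by at most $\varepsilon$. This proves the claim and contradicts the extremality of $X$.
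\end{proof}

\subsection{Minimizing the overall risk}

Let $\varrho^*$ be the infimum of \eqref{problem}. The zero catalogue is everywhere feasible, so we may assume $\varrho^*<\infty$. By (A2), a feasible catalogue satisfies $-\pi(\theta)\ge c\|X(\theta)\|_2^2-b(\theta)$ a.e. By (R2), its risk is therefore at least
\[
-C\big(1+\|W\|_2+\|X\|_{L^2(\mu\otimes\Prob)}\big)+c\|X\|_{L^2(\mu\otimes\Prob)}^2-\int b\,d\mu .
\]
Hence $\varrho^*$ is finite. Fix a minimizing sequence $(X^n,\pi^n)$ with aggregates $Y^n$. Then $(X^n)$ is bounded in $L^2$ and $-\int\pi^nd\mu$ is bounded above. Since $-\pi^n\ge-b$, the sequence $(\pi^n)$ is bounded in $L^1$.

\subsubsection{The limit in law}

Let $\lambda_n(\theta)\in\Lambda$ consist of the law and the variance of $X^n(\theta)-\pi^n(\theta)$. On $(\Theta\times\Omega,\mu\otimes\Prob)$ consider the random elements
\[
\big(\theta,\ \lambda_n(\theta),\ \omega,\ Y^n(\omega),\ X^n(\theta,\omega)\big).
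\]
They are tight by Lemma~\ref{Lambda} and the bounds above. Along a subsequence they converge in law to some $(\hat\theta,\hat\lambda,\hat\omega,\hat Y,\hat X)$, defined on an auxiliary space with expectation $\hE$. Write $\hat\lambda=(\hat\nu,\hat w)$ and $\hat S=S(\hat\omega)$. By lower semicontinuity, $\hat X^2$, $\hat Y^2$, $|m(\hat\nu)|$ and $\hat w$ are integrable. The limit has the following properties.
\begin{itemize}
\item[(L1)] $(\hat\theta,\hat\lambda)$ is independent of $(\hat\omega,\hat Y)$.
\item[(L2)] Given $\hat\lambda$, the pair $(\hat S,\hat X+m(\hat\nu))$ has law $\hat\nu$.
\item[(L3)] $\hE[\hat X\mid\hat\omega,\hat Y]=\hat Y$.
\item[(L4)] $\hE[m(\hat\nu)]\le\liminf\big(-\int\pi^nd\mu\big)$.
\end{itemize}
The first three hold for every $n$ and pass to the limit. For (L1) this is clear. For (L2), note that for bounded continuous $\psi$ and $f$, both $\psi(\lambda)f(s,x+m(\nu))$ and $\psi(\lambda)\int f\,d\nu$ are bounded and continuous. For (L3), the variables $(X^n-Y^n)f(\omega,Y^n)$ have mean zero and are uniformly integrable. To obtain (L4), apply (F6) to $\min\{(m(\nu)+b(\theta))^+,k\}$, use $-\pi^n+b\ge0$, and let $k\to\infty$.

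Let $\Gamma$ be the law of $(\hat\theta,\hat\lambda)$, and let $\Gamma'$ be the law of $\hat\lambda$. Let $\lambda_0\in\Lambda$ correspond to the zero claim, and put
\[
\M=\operatorname{supp}\Gamma'\cup\{\lambda_0\},\qquad v(\theta)=\sup_{\lambda\in\M}u(\theta,\lambda).
\]

\begin{lemma}\label{incentives}
For $\Gamma$-a.e.\ $(\theta,\lambda)$ we have $\lambda\in\M$ and $u(\theta,\lambda)=v(\theta)$.
\end{lemma}
\begin{proof}
Let $\Gamma_n$ and $\Gamma_n'$ be the laws of $(\theta,\lambda_n(\theta))$ and $\lambda_n(\theta)$. By \eqref{IC}, the function
\[
(\theta,\lambda,\lambda')\mapsto\min\{1,(u(\theta,\lambda')-u(\theta,\lambda))^+\}
\]
has integral zero under $\Gamma_n\otimes\frac12(\Gamma_n'+\delta_{\lambda_0})$. By (F6) it has integral zero under $\Gamma\otimes\frac12(\Gamma'+\delta_{\lambda_0})$. So for $\Gamma$-a.e.\ $(\theta,\lambda)$, the inequality $u(\theta,\lambda')\le u(\theta,\lambda)$ holds for a dense set of $\lambda'\in\M$. By continuity it holds on all of $\M$.
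\end{proof}

The claims $q_{\hat\nu}-m(\hat\nu)$ have norm at most $\sqrt{\hat w}$. Let $\bar q=\hE[q_{\hat\nu}-m(\hat\nu)]\in L^2(\Prob)$ be their average, which is nondecreasing in $t$.

\begin{lemma}\label{domination}
We have $\hat Y\preceq\bar q$.
\end{lemma}
\begin{proof}
Adjoin a uniform variable $\xi$ that is independent of everything else. By (F2) there is a uniform variable $V$, independent of $\hat S$ and a function of $(\hat S,\hat Y,\xi)$, with $\hat Y=q_{\hat Y}(\hat S,V)$. Let $G$ be a claim that is nondecreasing in $t$, and put $g=G(\hat S,V)$. By (L3),
\[
\langle G,q_{\hat Y}\rangle=\hE[g\hat Y]=\hE[g\hat X].
\]
By (L1), the pair $(\hat S,g)$ is independent of $\hat\lambda$. Applying (F3) conditionally on $\hat\lambda$ and using (L2), we get $\hE[g\hat X\mid\hat\lambda]\le\langle G,q_{\hat\nu}-m(\hat\nu)\rangle$. Hence $\langle G,q_{\hat Y}\rangle\le\langle G,\bar q\rangle$, and (F1) applies.
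\end{proof}

\subsubsection{Recovering a catalogue}

In general $\hat Y$ is not a function of the state. The next lemma replaces it by a claim. This is the only step that uses (R3).

\begin{lemma}\label{position}
There is a claim $Y^*\preceq\hat Y$ with $\varrho(W-Y^*)\le\liminf\varrho(W-Y^n)$.
\end{lemma}
\begin{proof}
Suppose that $\varrho$ is convex, and define $Y^*(\hat\omega)=\hE[\hat Y\mid\hat\omega]$. Then $Y^*\preceq\hat Y$ by (F4). For bounded continuous $f$ we have $\E[Y^nf]\to\hE[\hat Yf(\hat\omega)]=\E[Y^*f]$. Thus $Y^n\to Y^*$ weakly in $L^2$, and Lemma~\ref{risk} gives the inequality.

Suppose that $\varrho$ is law invariant. By (F6), $W-Y^n$ converges in distribution to $\hat Z=W(\hat\omega)-\hat Y$. The unconditional quantile functions therefore converge a.e. Viewed as claims that depend only on $t$, they are bounded in $L^2$. By (R1) and law invariance, every claim $Z^*$ distributed like $\hat Z$ satisfies $\varrho(Z^*)\le\liminf\varrho(W-Y^n)$. Take $Z^*=q_{\hat Z}(S,V_W)$ and $Y^*=W-Z^*$. By (F2) and (F5),
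\[
Y^*=(q_W-q_{\hat Z})(S,V_W)\preceq W(\hat\omega)-\hat Z=\hat Y.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
In case (A3)(a), disintegrate $\Gamma=\mu(d\theta)\Gamma_\theta(d\lambda)$. In case (A3)(b), write $\theta=(\theta',r)$. By the randomization lemma \cite[Lemma~3.22]{Ka}, there is a Borel map $\ell:\Theta\to\Lambda$ such that $(\theta',\ell(\theta',r))$ has the same law under $\mu$ as $(\theta',\lambda)$ has under $\Gamma$. In this case put $\Gamma_\theta=\delta_{\ell(\theta)}$.

In both cases $\int\Gamma_\theta\,d\mu=\Gamma'$. By Lemma~\ref{incentives} there is a Borel set $\Theta_0$ of full measure on which $R(\Gamma_\theta)$ is defined and
\begin{equation}\label{support}
\Gamma_\theta\big(\{\lambda\in\M:u(\theta,\lambda)=v(\theta)\}\big)=1 .
\end{equation}
If $\K$ is not bounded, put $\Gamma_\theta=\delta_{\lambda_0}$ off $\Theta_0$. If $\K$ is bounded, then $\M$ is compact. The measurable maximum theorem \cite[Theorem~18.19]{AB} then gives a Borel choice of maximizers of $u(\theta,\cdot)$ on $\M$. Using the corresponding Dirac measures off $\Theta_0$, we obtain \eqref{support} with $\Theta_0=\Theta$.

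Let $\nu_\theta=R(\Gamma_\theta)\in\K$. For $\theta,\theta'\in\Theta_0$, conditions (P2) and \eqref{support} give
\begin{equation}\label{newIC}
U(\theta,\nu_\theta)=v(\theta),\qquad U(\theta,\nu_{\theta'})\le v(\theta),\qquad U(\theta,0)\le v(\theta).
\end{equation}
Define $\pi^*(\theta)=-m(\nu_\theta)$ and $q(\theta)=q_{\nu_\theta}-m(\nu_\theta)$. The convex order preserves means, so (P1) gives $m(\nu_\theta)=\int m(\nu)\,d\Gamma_\theta$. Hence $\pi^*\in L^1(\mu)$ and $-\int\pi^*d\mu=\hE[m(\hat\nu)]$. Condition (P1) also gives $q\in L^2(\mu\otimes\Prob)$ and
\[
\int(q_\nu-m(\nu))\,d\Gamma_\theta\preceq q(\theta).
\]
Both sides are nondecreasing in $t$, so by (F1) we may integrate this relation over $\theta$. With Lemmas~\ref{domination} and~\ref{position} we obtain
\[
Y^*\preceq\hat Y\preceq\bar q\preceq\int q(\theta)\,d\mu .
\]

Proposition~\ref{aggregate} now provides $X^*$ with aggregate $Y^*$ such that $X^*(\theta)-\pi^*(\theta)$ has law $\nu_\theta$ for every $\theta$. By \eqref{newIC}, the catalogue $(X^*,\pi^*)$ satisfies \eqref{IC} on $\Theta_0$. By Lemma~\ref{position} and (L4), its risk is
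\[
\varrho(W-Y^*)+\hE[m(\hat\nu)]\le\liminf\varrho(W-Y^n)+\liminf\Big(-\int\pi^nd\mu\Big)\le\varrho^*.\qedhere
\]
\end{proof}

\section{Examples}\label{examples}

\subsection{Four classes of preferences}

Each class has its own pooling rule. We mix laws for expected utility, average quantiles for dual utility, and average quantiles and add noise for mean-variance utility.

\begin{proof}[Proof of Corollary~\ref{classes}]
Write $q_\gamma=\int q_\nu\,d\gamma$. The map $\gamma\mapsto q_\gamma\in L^2(\Prob)$ is Borel, because $\langle g,q_\gamma\rangle=\int\langle g,q_\nu\rangle\,d\gamma$ is Borel for each $g$. So the rules below are Borel. By convexity of the variance, $\Var[q_\gamma]\le\int w\,d\gamma$. In (i)--(iii), $\K$ is closed and bounded, so (A2) holds, and we put $u(\theta,(\nu,w))=U(\theta,\nu)$. In (ii)--(iv) we will have $U(\theta,R(\gamma))=\int u(\theta,\lambda)\,d\gamma$, which implies (P2).

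(i) Take $R(\delta_{(\nu,w)})=\nu$.

(ii) Continuity follows from (F6) and truncation. Take $R(\gamma)=\int\nu\,d\gamma$. This is the law of $q_\nu(\omega)$ when $\nu$ is drawn from $\gamma$ independently of $\omega$. The conditional expectation of that variable given $\omega$ is $q_\gamma$, so (P1) follows from (F4).

(iii) If $\nu_n\to\nu$ in $\K$, then $q_{\nu_n}\to q_\nu$ a.e.\ and hence weakly in $L^2$. This gives continuity. Let $R(\gamma)$ be the law of $q_\gamma$. It lies in $\K$, its quantile function is $q_\gamma$, and $U$ is linear in the quantile function.

(iv) Put
\[
u(\theta,(\nu,w))=U(\theta,0)+m(\nu)-a_\theta\big(w+2\Cov[e_\theta(S),q_\nu]\big).
\]
Second moments are bounded along convergent sequences in $\Lambda$. So the covariance is continuous when $e_\theta$ is bounded and continuous, and then for all $e_\theta$ by approximation in $L^2(\eta)$. If $U(\theta,N)\ge U(\theta,0)$, then
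\[
\E[N]\ge a_\theta\big(\Var[N]+2\Cov[e_\theta(S),N]\big)\ge\tfrac12a_\theta\Var[N]-2a_\theta\Var[e_\theta(S)],
\]
which gives (A2). Let $R(\gamma)$ be the law of $(S,q_\gamma+\tau\epsilon)$, where $\epsilon$ is an independent symmetric sign and $\tau^2=\int w\,d\gamma-\Var[q_\gamma]$. Its variance is $\int w\,d\gamma$. Its mean and its covariance with $e_\theta(S)$ are the $\gamma$-averages of those of $\nu$. Condition (P1) follows from (F4).
\end{proof}

\begin{rem}
Case (i) also covers derivatives written on an income $W$ with atoms. Let $\cS$ be the discrete space consisting of the atoms of the law of $W$ and one further point $*$. Put $S=W$ on the atoms and $S=*$ elsewhere, and use Remark~\ref{states} on $\{S=*\}$. A claim is a function of $W$ exactly when it is a.s.\ constant on each set $\{S=s\}$, $s\ne*$. This is a closed condition on its law, so it can be included in $\K$.
\end{rem}

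\subsection{Mean-variance agents with hidden risk aversion}

We now work in the setting of Theorem~\ref{mv}. Let $F$ be the distribution function of $\mu$. For $r\in[0,1]$ put
\[
F^{-1}(r)=\min\{\theta\in[a,1]:F(\theta)\ge r\},\qquad H(r)=rF^{-1}(r).
\]
Following Myerson's ironing procedure \cite{My}, let $\bar H$ be the largest convex minorant of $H$. Since $H$ is lower semicontinuous, $\bar H$ is continuous, agrees with $H$ at $0$ and $1$, and is affine near every point where $\bar H<H$. Let $h$ be its right derivative, with $h(1)=\infty$. As $\bar H(r)\ge ar$ and $\bar H(0)=0$, we have $h\ge a$. Define
\begin{equation}\label{kappa}
\kappa=\Big(\int_0^1\frac{dr}{h(r)}\Big)^{-1},\qquad\alpha(\theta)=\frac{\kappa}{h(F(\theta-))}.
\end{equation}
For uniform $\mu$ this gives $\kappa=2(1-a)/\log((2-a)/a)$ and $\alpha(\theta)=\kappa/(2\theta-a)$ for $\theta<1$. That profile appears in \cite[Section~4.1]{HM} for multiples of a fixed claim, and the product form of optimal contracts is used in \cite{HM2}.

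\begin{prop}\label{cost}
Let $Y\in L^2(\sigma(W))$ have mean zero. Every feasible catalogue with aggregate $Y$ satisfies $-\int\pi\,d\mu\ge\kappa\|Y\|_2^2$. The catalogue \eqref{catalogue} is everywhere feasible, has aggregate $Y$ and attains equality. Up to null sets it is the only feasible catalogue that does so.
\end{prop}
\begin{proof}
\emph{Lower bound.} Let $y(\theta)=\|X(\theta)\|_2^2$ and $v(\theta)=-\pi(\theta)-\theta y(\theta)$. The function
\[
p(x)=\inf_{\theta\in\Theta_0}\{v(\theta)+\theta x\},\qquad x\ge0,
\]
is nonnegative and concave, with right derivative $p'\in[a,1]$. By \eqref{IC}, $p(y(\theta))=-\pi(\theta)$ for $\theta\in\Theta_0$, and $\theta$ is a supergradient of $p$ at $y(\theta)$. Hence $y$ is nonincreasing on $\Theta_0$, and $p'(x)\ge\theta$ whenever $x<y(\theta)$. With $r(x)=\mu\{y>x\}$ it follows that $p'(x)\ge F^{-1}(r(x))$. Therefore
\begin{equation}\label{pointwise}
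-\pi(\theta)\ge\int_0^{y(\theta)}F^{-1}(r(x))\,dx .
\end{equation}
Let $\beta$ be the decreasing rearrangement of $\sqrt y$ on $(0,1)$. Fubini's theorem, the Cauchy--Schwarz inequality and the triangle inequality give
\begin{equation}\label{chain}
-\int\pi\,d\mu\ge\int_0^\infty H(r(x))\,dx\ge\int_0^\infty\bar H(r(x))\,dx=\int_0^1h\beta^2dr\ge\kappa\Big(\int_0^1\beta\,dr\Big)^2\ge\kappa\|Y\|_2^2 .
\end{equation}

\emph{Attainment.} The function $\alpha$ is bounded and nonincreasing. So for \eqref{catalogue} we have $v(\theta)=\int_\theta^1y\ge0$ and $v(\theta)\ge v(\theta')+(\theta'-\theta)y(\theta')$ for all $\theta,\theta'$. This is \eqref{IC}.

For $x>0$ define $r_x$ by $\{r:\kappa^2/h(r)^2>x\}=[0,r_x)$. If $0<r_x<1$, then $\bar H$ is not affine near $r_x$. Hence $\bar H(r_x)=H(r_x)$ for every $x$. Also, $r_x$ lies in no interval $(F(\theta-),F(\theta))$. Indeed, $H$ is linear on such an interval, and a convex minorant that touches it there coincides with it there. It follows that
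\[
\{\alpha^2>x\}=\{\theta:F(\theta-)<r_x\}
\]
has measure $r_x$. If nonempty, it is an interval with endpoints $a$ and $F^{-1}(r_x)$. Thus $\alpha$ is distributed like $\kappa/h$, and so $\int\alpha\,d\mu=1$. By the layer cake formula,
\[
\theta\alpha(\theta)^2+\int_\theta^1\alpha^2=\int_0^\infty F^{-1}(r_x)\one_{\{\alpha(\theta)^2>x\}}\,dx .
\]
The $\mu$-integral of this function is $\int_0^\infty H(r_x)\,dx=\int_0^\infty\bar H(r_x)\,dx=\int_0^1\kappa^2/h\,dr=\kappa$.

\emph{Uniqueness.} Suppose that equality holds throughout \eqref{chain}. Then $\beta=\kappa\|Y\|_2/h$ a.e., and a.e.\ $X(\theta)$ is a nonnegative multiple of $Y$. The functions $\sqrt y$ and $\alpha\|Y\|_2$ are nonincreasing on $\Theta_0$ and have the same distribution, so they agree a.e. This determines $X$. Equality in \eqref{pointwise} then determines $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mv}]
By Proposition~\ref{cost} it suffices to study \eqref{reduced}, and we may assume that this infimum is not $+\infty$. By (R2) a minimizing sequence $(Y_n)$ is bounded in $L^2$. If $\varrho$ is convex, a weak limit point is a minimizer by Lemma~\ref{risk}. It is unique by strict convexity of $\|Y\|_2^2$.

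Let $\varrho$ be law invariant, and put $Z_n=W-Y_n$. Let $B$ be the event that $W$ is not an atom of its law. If $\Prob(B)>0$, then $W$ has a continuous distribution given $B$. On $B$ we may therefore replace $Z_n$ by a nondecreasing function of $W$ with the same conditional distribution. This preserves the distribution of $Z_n$. By the Hardy--Littlewood inequality it does not increase $\|W-Z_n\|_2$. Helly's theorem on $B$ and a diagonal argument on the atoms now give a subsequence that converges a.s.\ to a function $Z$ of $W$. Uniform integrability gives $\E[Z]=\E[W]$. By (R1) and Fatou's lemma, $W-Z$ is a minimizer.
\end{proof}

\subsection{Problems without a solution}

Each example removes one hypothesis and keeps the others. In the first three, $\cS$ is a point. In the first two, $\varrho$ is Average Value at Risk at level $1/2$:
\[
\varrho(Z)=\max\{-\E[gZ]:0\le g\le2,\ \E[g]=1\}.
\]
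If $\E[g]=1$ and $1/2\le g\le3/2$, then $\varrho(Z)\ge-\E[gZ]$. Perturbing $g$ shows that equality holds exactly when $Z$ is constant.

\begin{example}[Atoms in the type distribution]
Let $B$ be a fair Bernoulli variable and let $T$ be independent and uniform on $(0,2)$. Let $W$ be the quantile function of $B+T$. Its law has density $\frac14,\frac12,\frac14$ on the three unit intervals of $(0,3)$. Let $\nu_1$ and $\nu_2$ be the laws of $2B-2$ and $2T-3$, and let $\K$ be the convex hull of $\delta_0,\nu_1,\nu_2$. There are two types of mass $\frac12$. The utility $U(i,\cdot)$ is affine on $\K$, vanishes at $\delta_0$ and $\nu_i$, and equals $-1$ at the third law. Conditions (A1), (A2) and (A3)(a) hold, with pooling by mixtures.

Individual rationality forces type $i$ to receive a mixture of $\delta_0$ and $\nu_i$. So the risk is at least $-\E[W]-1$. Equality requires $W=B'+T'$ with claims $B'$ and $T'$ distributed like $B$ and $T$. Now $B'=\one_A(W)$ for some set $A$, and $T'\ge0$ forces $A\cap(0,1)$ to be null. The density of $T'$ at $x\in(0,1)$ is then $\frac14+\frac12\one_A(x+1)$, which is never $\frac12$.

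The bound is nevertheless the infimum. Divide $(1,2)$ into $2n$ equal intervals, and let $A_n$ be the union of every other one with $(2,3)$. Put $B_n=\one_{A_n}(W)$. The distribution function $F_n$ of $W-B_n$ is continuous and converges uniformly to that of $T$. So $T_n=2F_n(W-B_n)$ is distributed like $T$, and $B_n+T_n\to W$ uniformly. Obstructions of this kind are known in multi-marginal transport \cite{GKR}.
\end{example}

\begin{example}[Ties that can be neither pooled nor split]
Let $W(t)=t$, let $\mu$ be Lebesgue measure on $[0,1]$, and admit all claims with values in $[-2,2]$. Put $g(t)=\frac32-t$, $n_\theta(t)=2(\one_{\{t>\theta\}}-\int_\theta^1g)$ and $d(f)=\E|f-\E[f]|$. Define
\[
U(\theta,N)=\langle g,q_N\rangle-\tfrac14\min\{d(q_N),\,d(q_N-n_\theta)\}.
\]
These utilities are monotone, cash invariant and continuous. Only divisibility is missing from Corollary~\ref{classes}(i). Note that $\langle g,n_\theta\rangle=0$.

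An individually rational $N$ satisfies $\E[gN]\ge\langle g,q_N\rangle\ge0$. As $g$ is strictly decreasing, $\E[gN]=0$ only for $N=0$ and $N=n_\theta$. So the risk is at least $-\E[gW]$. Equality requires that the types in some set $A$ receive $n_\theta$, that the others receive $0$, and that $t-2\Leb(A\cap(0,t))$ be constant. This would give $\one_A=\frac12$ a.e. On the other hand, every set $A$ defines a feasible catalogue, and unions of alternating short intervals approach the bound.
\end{example}

\begin{example}[Variance that escapes in the limit]\label{escape}
Let $\varrho=-\E$, admit all claims, and let all types have utility $\E[N]-J(N)$, where
\[
J(N)=\E\big|N-\E[N]\big|+|\Var[N]-1| .
\]
Types may be taken divisible, and (A1) and (A2) hold. Individual rationality reads $\E[N]\ge J(N)-1$. The functional $J$ is positive, and it tends to $0$ along large payoffs of small probability. So the infimum $-\E[W]-1$ is not attained. The pooling rule on Dirac measures therefore cannot be omitted from (A3)(b). This is the mechanism of Mirrlees' example \cite{Mi}.
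\end{example}

\begin{example}[No risk beyond the factor]
Let $S$ be uniform on $(0,1)$. Modify Example~\ref{escape} by restricting payoffs to $[-2,2]$ and taking
\[
J(N)=\E\Big|\,\big|N-\E[N]\big|-1\Big|+\int_0^1\big|\E[(N-\E[N])\one_{\{S\le r\}}]\big|\,dr .
\]
Corollary~\ref{classes}(i) applies. Suppose, however, that claims may depend only on $S$. On such claims $J$ is positive, and it tends to $0$ along the Rademacher functions of $S$. So there is no solution.
\end{example}

\begin{example}[A risk measure that is neither convex nor law invariant]
In the model of Theorem~\ref{mv}, let $W$ have a continuous distribution. Let $\epsilon_1,\epsilon_2,\dots$ be independent symmetric signs that are functions of $W$. Put $\delta=1/(4\kappa)$ and
\[
\varrho(Z)=\inf_{k\ge1}\big\{\esssup(W+\delta\epsilon_k-Z)+1/k\big\}.
\]
Then $\varrho(Z)\ge\E[W-Z]$, so (R2) holds. To check (R1), let $Z_n\to Z$ a.s.\ with $Z_n+c\ge W+\delta\epsilon_{k_n}+1/k_n$. If some index $k$ recurs infinitely often, then $\varrho(Z)\le c$. Otherwise $\limsup\epsilon_{k_n}=1$ a.s., so $Z+c\ge W+\delta$ and again $\varrho(Z)\le c$.

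For centered $Y$, integrating against the density $1+\epsilon_k/2$ gives
\[
\esssup(Y+\delta\epsilon_k)+\kappa\|Y\|_2^2\ge\delta/4+\kappa\|Y+\delta\epsilon_k\|_2^2,
\]
with equality at $Y=-\delta\epsilon_k$. So \eqref{reduced} equals $\delta/4$. It is not attained, because $\liminf_k\|Y+\delta\epsilon_k\|_2\ge\delta$ for every $Y$. By Proposition~\ref{cost} the principal's problem has no solution.
\end{example}

\section{Conclusions}

The existence of a risk-minimizing catalogue does not depend on mean-variance preferences, one-dimensional types or coherence. When agents are individually negligible and the state contains a continuous source of risk beyond the factor, the principal can realize any aggregate that the convex order permits. Under the conditions of Theorem~\ref{main}, this lets her turn a limit of laws into a catalogue. The general theorem does not describe the optimal claims, and for unbounded sets of payoffs it gives the constraints only for almost all types. In the original model both limitations disappear, and the whole population acts as a single mean-variance counterparty with risk aversion $\kappa$. We leave open whether comparable formulas exist when endowments are hidden as well.

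\appendix
\section{Risk measures and rearrangements on $L^2$}

\begin{lemma}\label{risk}
A convex risk measure satisfies \textup{(R1)} if and only if it is lower semicontinuous in $L^2$. In that case it is weakly lower semicontinuous and satisfies \textup{(R2)}. Value at Risk at level $p\in(0,1)$, given by $\varrho(Z)=\inf\{c:\Prob(Z+c<0)\le p\}$, satisfies \textup{(R1)--(R3)}.
\end{lemma}
\begin{proof}
Condition (R1) implies lower semicontinuity by passing to subsequences. A convex lower semicontinuous function with values in $\re\cup\{\infty\}$ is weakly lower semicontinuous and has a continuous affine minorant. Bounded sequences that converge a.s.\ converge weakly, which gives (R1). For Value at Risk, the condition $\Prob(Z+c<0)\le p$ is preserved under a.s.\ limits by Fatou's lemma. By Chebyshev's inequality it implies $c\ge-\|Z\|_2/\sqrt{1-p}$.
\end{proof}

The function $q_\nu(s,t)$ can be chosen jointly Borel in $(\nu,s,t)$, by \cite[Proposition~7.27]{BS}. Below, $Y$ and $Z$ are square integrable variables on any probability space that carries a factor $S$ of law $\eta$. The quantile $q_Y$ and the relation $\preceq$ depend only on joint laws with the factor, so they make sense across spaces. Facts (F1)--(F5) are classical results, applied for each fixed $s$; see \cite{FS,Ru}.
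\begin{itemize}
\item[(F1)] $Y\preceq Z$ if and only if $\langle G,q_Y\rangle\le\langle G,q_Z\rangle$ for every claim $G$ that is nondecreasing in $t$. (For sufficiency, test with $\one_B(s)\one_{\{t>r\}}$ and $\pm\one_B(s)$.)
\item[(F2)] For a claim $Z$, the variable
\[
V_Z(s,t)=\Leb\{t':Z(s,t')<Z(s,t)\}+\Leb\{t'\le t:Z(s,t')=Z(s,t)\}
\]
is uniform and independent of $S$, and $Z=q_Z(S,V_Z)$ a.s.\ \cite{Ry70}. On a general space, the distributional transform gives a variable with these properties that is a function of $S$, $Z$ and an independent uniform variable.
\item[(F3)] $\E[YZ]\le\langle q_Y,q_Z\rangle$ (Hardy--Littlewood).
\item[(F4)] $\E[Z\mid\mathcal G]\preceq Z$ whenever $S$ is $\mathcal G$-measurable (Jensen).
\item[(F5)] $q_Y-q_Z\preceq Y-Z$, since the comonotone coupling minimizes the expectation of every convex function of the difference \cite{Lo53}.
\end{itemize}
We also use the following property of Young measures \cite[Chapter~2]{CRV}.
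\begin{itemize}
\item[(F6)] Let $(A_n,B_n)\to(A,B)$ in law in a product of Polish spaces, and suppose that the law of $A_n$ does not depend on $n$. Then $\E[f(A_n,B_n)]\to\E[f(A,B)]$ for every bounded $f$ that is Borel in its first argument and continuous in its second.
\end{itemize}

\end{document}
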